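# A Short Proof of the Kernel Stability of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods are often trained on an approximation of the kernel matrix. Cortes, Mohri and Talwalkar (2010) bounded the resulting change in the hypothesis of a support vector machine (SVM) in terms of the fourth root of the approximation error. We prove a stronger bound from one sign condition and the Cauchy–Schwarz inequality. It holds for every positive semidefinite approximation, has a square-root dependence on the error, and has an optimal constant. The same calculation covers kernel ridge regression and graph Laplacian regularization. We also derive the resulting guarantees for the Nyström method, with complete proofs.

## 1 Introduction

A sample of $m$ points has a kernel matrix $\mathbf K$ with $m^2$ entries, so large problems are usually solved with a cheaper matrix $\mathbf K'$, such as a Nyström approximation (Williams and Seeger, 2000). How far can this substitution move the predictions?

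Cortes *et al.* (2010) answered this question for SVMs, kernel ridge regression (KRR) and graph Laplacian regularization. We take their main theorem to be the SVM bound, their Proposition 2, which is the only one with a long proof. Let $h$ and $h'$ be the hypotheses trained with $\mathbf K$ and $\mathbf K'$, let $C_0$ be the SVM trade-off parameter, and suppose $K(x,x)\le\kappa$ for all $x$. With $\varepsilon=\|\mathbf K'-\mathbf K\|_2$, the bound reads

$$|h'(x)-h(x)|\le \sqrt2\,\kappa^{3/4}C_0\,\varepsilon^{1/4}+\kappa^{1/2}C_0\,\varepsilon^{1/2}.\tag{1}$$

Its proof builds a common feature space from pseudo-inverse square roots of two enlarged Gram matrices. It then compares the two primal objectives along a segment, passes to a limit, and applies a perturbation inequality that rests on the operator monotonicity of the square root. Our proof needs none of these steps. It also removes the first term of (1) and divides the second by $\sqrt m$.

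Several earlier results are related to ours. Sutherland and Schneider (2015) adapted (1) to kernels that are also approximated at test time. Köhler and Christmann (2021) obtained a square-root dependence on the uniform distance between two kernels, for Lipschitz losses and general distributions. Like the proof of (1), their result needs $\mathbf K'$ to extend to a positive semidefinite kernel that includes the test point. The closest work is that of Lacotte *et al.* (2019, Appendix E) and Lacotte and Pilanci (2020, Theorem 8), which builds on the dual recovery method of Zhang *et al.* (2013). Using Fenchel duality, they obtain a bound of the same order as ours when $\mathbf K'$ comes from an orthogonal projection of the features. That case forces $\mathbf K'\preceq\mathbf K$, whereas (1) allows general perturbations.

Comparing the optimality conditions of two quadratic programs is a classical idea (Daniel, 1973). For perturbation analyses of the SVM dual, see Hsieh *et al.* (2014), Gentinetta *et al.* (2022) and Govender and Sinayskiy (2026). Daniel's theorem shows that the two solution vectors are close, which requires a positive smallest eigenvalue. Our argument needs them only to be bounded. What we add is this direct argument for arbitrary $\mathbf K'$, together with the optimal constant.

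Section 2 gives the stability bounds. The whole proof of (1) consists of displays (2) and (3) and the proof of Proposition 2. Section 3 treats the Nyström method. Statements carry the same numbers as their counterparts in Cortes *et al.* (2010), and no result of that paper is used.

## 2 Kernel Stability Analysis

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel on a set $X$, with $K(x,x)\le\kappa$ for all $x$. Let $\mathbf K$ be its Gram matrix on a sample $(x_1,y_1),\dots,(x_m,y_m)$. The labels satisfy $|y_i|\le M$ in regression and $y_i\in\{-1,+1\}$ in classification. Let $\mathbf K'$ be any symmetric positive semidefinite (SPSD) $m\times m$ matrix, and put $\varepsilon=\|\mathbf K'-\mathbf K\|_2$.

Training with $\mathbf K$ and $\mathbf K'$ produces coefficient vectors $\boldsymbol\alpha$ and $\boldsymbol\alpha'$. As in Cortes *et al.* (2010), predictions are made with the exact kernel:

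$$h(x)=\sum_{i=1}^m\alpha_iK(x_i,x),\qquad h'(x)=\sum_{i=1}^m\alpha'_iK(x_i,x).$$

Write $\mathbf d=\boldsymbol\alpha'-\boldsymbol\alpha$. By the Cauchy–Schwarz inequality,

$$|h'(x)-h(x)|^2=\Big\langle\sum_i d_i\Phi(x_i),\Phi(x)\Big\rangle^2\le\kappa\,\mathbf d^\top\mathbf K\mathbf d.\tag{2}$$

Since $\mathbf K\mathbf d=(\mathbf K'\boldsymbol\alpha'-\mathbf K\boldsymbol\alpha)+(\mathbf K-\mathbf K')\boldsymbol\alpha'$, we also have

$$\mathbf d^\top\mathbf K\mathbf d\le\mathbf d^\top(\mathbf K'\boldsymbol\alpha'-\mathbf K\boldsymbol\alpha)+\varepsilon\,\|\mathbf d\|\,\|\boldsymbol\alpha'\|.\tag{3}$$

For each algorithm below, the first term on the right of (3) is nonpositive.

### 2.1 Kernel Ridge Regression

With ridge parameter $\lambda=m\lambda_0>0$, the KRR coefficients are defined by $\mathbf K\boldsymbol\alpha=\mathbf y-\lambda\boldsymbol\alpha$ and $\mathbf K'\boldsymbol\alpha'=\mathbf y-\lambda\boldsymbol\alpha'$. The original proof of the next bound is already short. We derive the bound from (3) for use in Section 3.

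**Proposition 1.** *For KRR and every $x\in X$,*

$$|h'(x)-h(x)|\le\frac{\kappa M}{\lambda_0^2m}\,\|\mathbf K'-\mathbf K\|_2.$$

*Proof.* The left side of (3) is nonnegative, and the first term on its right is $-\lambda\|\mathbf d\|^2$. Hence $\|\mathbf d\|\le\varepsilon\|\boldsymbol\alpha'\|/\lambda$. Since $\mathbf K'$ is SPSD, $\|\boldsymbol\alpha'\|\le\|\mathbf y\|/\lambda\le\sqrt m\,M/\lambda$. Finally $|K(x_i,x)|\le\kappa$, so $|h'(x)-h(x)|\le\kappa\sqrt m\,\|\mathbf d\|\le\kappa mM\varepsilon/\lambda^2$. □

### 2.2 Support Vector Machines

Let $\ell(t)=\max(0,1-t)$ be the hinge loss and let $c=C_0/m$. The bound (1) concerns the SVM without offset, which minimizes

$$\tfrac12\|\mathbf w\|^2+c\sum_{i=1}^m\ell\big(y_i\langle\mathbf w,\Phi(x_i)\rangle\big).$$

The slope of $\ell$ is $-1$ for $t<1$ and $0$ for $t>1$, and its subgradients at $t=1$ fill $[-1,0]$. So zero is a subgradient of the objective exactly when $\mathbf w=\sum_i\alpha_i\Phi(x_i)$ with

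$$y_i\alpha_i\in\begin{cases}\{c\}&\text{if } y_i(\mathbf K\boldsymbol\alpha)_i<1,\\ [0,c]&\text{if } y_i(\mathbf K\boldsymbol\alpha)_i=1,\\ \{0\}&\text{if } y_i(\mathbf K\boldsymbol\alpha)_i>1.\end{cases}\tag{4}$$

These are the usual optimality conditions of the SVM. We call $y_i\alpha_i$ the *weight* of the $i$th point and $y_i(\mathbf K\boldsymbol\alpha)_i$ its *margin*.

The matrix $\mathbf K'$ is the Gram matrix of some vectors $\Phi'(x_i)$. Training with it therefore gives $\mathbf w'=\sum_i\alpha_i'\Phi'(x_i)$, where $\boldsymbol\alpha'$ satisfies (4) with $\mathbf K'$ in place of $\mathbf K$. If the coefficients are not unique, any choice is allowed.

**Proposition 2.** *For SVMs and every $x\in X$,*

$$|h'(x)-h(x)|\le C_0\sqrt{\frac{\kappa\,\|\mathbf K'-\mathbf K\|_2}{m}}.\tag{5}$$

*In particular, (1) holds.*

*Proof.* By (4), a larger margin never comes with a larger weight. Since $y_i^2=1$, this says that

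$$(\alpha_i'-\alpha_i)\big((\mathbf K'\boldsymbol\alpha')_i-(\mathbf K\boldsymbol\alpha)_i\big)\le0\quad\text{for every } i,$$

so the first term on the right of (3) is nonpositive. All weights lie in $[0,c]$, so $|d_i|\le c$ and $|\alpha_i'|\le c$. By (2) and (3),

$$|h'(x)-h(x)|^2\le\kappa\varepsilon\,\|\mathbf d\|\,\|\boldsymbol\alpha'\|\le\kappa\varepsilon\,mc^2=\frac{\kappa\varepsilon C_0^2}{m}.$$

This is (5), whose right side is at most the second term of (1). □

Cortes *et al.* (2010) write the approximate prediction as $\langle\mathbf w',\Phi'(x)\rangle$, for a vector $\Phi'(x)$ with $\langle\Phi'(x_i),\Phi'(x)\rangle=K(x_i,x)$ for all $i$. Expanding $\mathbf w'$ shows that this equals our $h'(x)$. Proposition 2 thus contains their statement. It requires neither the existence of such a vector nor a bound on the diagonal of $\mathbf K'$.

Because $\ell$ has Lipschitz constant one, the bound passes to the loss.

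**Corollary 1.** *For SVMs, every $x\in X$ and every $y\in\{-1,+1\}$,*

$$\big|\ell(yh'(x))-\ell(yh(x))\big|\le C_0\sqrt{\kappa\,\|\mathbf K'-\mathbf K\|_2/m}.$$

Two examples, both with all labels equal to $+1$, show that (5) is sharp. First take the constant kernel $K\equiv\kappa$, with $\mathbf K'=\mathbf 0$ and $C_0\kappa\ge1$. Conditions (4) hold with $\alpha_i=1/(\kappa m)$ and $\alpha_i'=c$, and $\varepsilon=\kappa m$. The two sides of (5) are $C_0\kappa-1$ and $C_0\kappa$. Letting $C_0$ grow shows that the leading constant cannot be lowered.

The square root is also necessary, even with $C_0$ and $\kappa$ fixed. Take the linear kernel on the disc of radius $\sqrt2$ in $\mathbb R^2$, so that $\kappa=2$. Let $C_0=2$, let $m$ be even, and let $0<r\le1/2$. Place half of the sample at $(1,r)$ and half at $(1,-r)$. Let $\mathbf K'$ be the Gram matrix obtained by replacing these points with the scalars $1$ and $1+r^2$, respectively.

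Conditions (4) hold with $\alpha_i=1/m$ throughout, and with $\alpha_i'=2/m$ on the first half and $\alpha'_i=0$ on the second. At $x=(0,\sqrt2)$ the predictions differ by $\sqrt2\,r$. Every entry of $\mathbf K'-\mathbf K$ has absolute value at most $2r^2$, so $\varepsilon\le2mr^2$ and the right side of (5) is at most $4r$. Hence (5) is attained within a factor $2\sqrt2$ for every even $m$ and arbitrarily small $\varepsilon$.

### 2.3 Graph Laplacian regularization algorithms

Let $\mathbf L$ and $\mathbf L'$ be the Laplacians of two connected weighted graphs on the same vertices, with second smallest eigenvalues $\lambda_2,\lambda_2'>0$. A set $S$ of $m$ vertices carries labels $\mathbf y_S$. The algorithm of Belkin *et al.* (2004) returns the vector $\mathbf h\perp\mathbf 1$ that minimizes

$$\mathbf h^\top\mathbf L\mathbf h+c\,\|\mathbf h_S-\mathbf y_S\|^2,\qquad c=C_0/m,$$

where $\mathbf h_S$ is the restriction of $\mathbf h$ to $S$. Define $\mathbf h'$ in the same way from $\mathbf L'$.

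**Proposition 3.** *The two solutions satisfy*

$$\|\mathbf h'-\mathbf h\|\le\frac{m^{3/2}M/C_0}{\big(\frac m{C_0}\lambda_2\big)\big(\frac m{C_0}\lambda_2'\big)}\,\|\mathbf L'-\mathbf L\|_2.$$

*Proof.* For all $\mathbf v\perp\mathbf 1$, stationarity gives

$$\mathbf v^\top\mathbf L\mathbf h=c\,\mathbf v_S^\top(\mathbf y_S-\mathbf h_S),\qquad \mathbf v^\top\mathbf L'\mathbf h'=c\,\mathbf v_S^\top(\mathbf y_S-\mathbf h'_S).$$

Put $\mathbf d=\mathbf h'-\mathbf h$. Taking $\mathbf v=\mathbf d$ and subtracting gives $\mathbf d^\top(\mathbf L'\mathbf h'-\mathbf L\mathbf h)=-c\|\mathbf d_S\|^2\le0$. Inequality (3), applied to $\mathbf L,\mathbf L',\mathbf h,\mathbf h'$, now yields

$$\lambda_2\|\mathbf d\|^2\le\mathbf d^\top\mathbf L\mathbf d\le\|\mathbf L'-\mathbf L\|_2\,\|\mathbf d\|\,\|\mathbf h'\|.$$

Taking $\mathbf v=\mathbf h'$ in the second stationarity equation gives $\lambda_2'\|\mathbf h'\|^2\le c\,\|\mathbf h'\|\,\|\mathbf y_S\|$. Thus $\|\mathbf h'\|\le c\sqrt m\,M/\lambda_2'$, and the claim follows. □

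The proof in Cortes *et al.* (2010) reaches the same numerator with the denominator $(\frac m{C_0}\lambda_2-1)(\frac m{C_0}\lambda_2'-1)$, and needs both factors to be positive. Proposition 3 implies that bound.

Their printed statement replaces both eigenvalues by the maximum of the two, which should be the minimum. To see this, fix an instance with $\mathbf h\neq\mathbf 0$, put $\mathbf L'=s\mathbf L$ and let $s\to\infty$. Then $\mathbf h'\to\mathbf 0$, so $\|\mathbf h'-\mathbf h\|\to\|\mathbf h\|$, while the bound with the maximum tends to zero.

## 3 Application to the Nyström method

The bounds for KRR and SVMs depend on $\mathbf K'$ only through $\varepsilon$. Any spectral error estimate therefore gives a guarantee on the predictions.

### 3.1 Nyström approximation

Draw $n$ indices independently and uniformly from $\{1,\dots,m\}$. Let $\mathbf C$ be the $m\times n$ matrix of the corresponding columns of $\mathbf K$, and let $\mathbf W$ be the $n\times n$ matrix of the corresponding rows of $\mathbf C$. For $k\le n$, the rank-$k$ Nyström approximation is the SPSD matrix

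$$\widetilde{\mathbf K}=\mathbf C\mathbf W_k^+\mathbf C^\top.$$

Here the subscript $k$ denotes truncation of the eigendecomposition to the $k$ largest eigenvalues, and $+$ denotes the pseudo-inverse. Write $\mathbf K_{\max}=\max_i\mathbf K_{ii}$.

### 3.2 Nyström ridge regression and SVMs

Cortes *et al.* (2010) adapt the following estimate from Drineas and Mahoney (2005). Appendix A proves it with the stated constants.

**Theorem 1.** *For $0<\delta<1$, with probability at least $1-\delta$,*

$$\|\mathbf K-\widetilde{\mathbf K}\|_2\le E_\delta:=\|\mathbf K-\mathbf K_k\|_2+\frac m{\sqrt n}\,\mathbf K_{\max}\Big(2+\log\frac1\delta\Big).$$

The first bound in the next theorem is Theorem 2 of Cortes *et al.* (2010). The second is its SVM counterpart.

**Theorem 2.** *Let $h'$ be trained with $\widetilde{\mathbf K}$. With probability at least $1-\delta$, for all $x\in X$,*

$$|h'(x)-h(x)|\le\frac{\kappa M}{\lambda_0^2m}E_\delta\quad\text{for KRR},\qquad |h'(x)-h(x)|\le C_0\sqrt{\frac{\kappa E_\delta}m}\quad\text{for SVMs}.$$

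*Proof.* On the event of Theorem 1, apply Propositions 1 and 2 with $\mathbf K'=\widetilde{\mathbf K}$. □

## 4 Conclusion

The kernel stability of SVMs follows from two properties of the weights: they are bounded, and they do not increase with the margin. Together with the Cauchy–Schwarz inequality, these give the sharp bound $C_0\sqrt{\kappa\|\mathbf K'-\mathbf K\|_2/m}$ for every SPSD approximation, and hence the bound of Cortes *et al.* (2010). The same sign condition accounts for the stability of ridge regression and of graph Laplacian regularization.

## A Proof of Theorem 1

The argument follows the standard approach of Drineas and Mahoney (2005) and Kumar *et al.* (2009), and Section 2 does not depend on it. We use the inequality of McDiarmid (1989): if a function $D$ of $n$ independent variables changes by at most $b$ when any one variable is changed, then $\Pr[D>\mathbb ED+t]\le\exp(-2t^2/(nb^2))$ for $t>0$.

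*Proof.* We may assume $\mathbf K\ne\mathbf 0$. Factor $\mathbf K=\mathbf Z^\top\mathbf Z$ with $\mathbf Z$ square. Its columns satisfy $\|\mathbf z_i\|^2\le\mathbf K_{\max}$. Let $\mathbf R$ consist of the $n$ sampled columns of $\mathbf Z$, so that $\mathbf C=\mathbf Z^\top\mathbf R$ and $\mathbf W=\mathbf R^\top\mathbf R$. Put

$$\mathbf A=\mathbf Z\mathbf Z^\top,\qquad\mathbf B=\tfrac mn\mathbf R\mathbf R^\top,\qquad\mathbf Q=\mathbf I-\mathbf R\mathbf W_k^+\mathbf R^\top,\qquad D=\|\mathbf A-\mathbf B\|_F.$$

Let $\sigma_j$ denote the $j$th largest eigenvalue, taken to be zero for $j>m$. The singular value decomposition of $\mathbf R$ shows that $\mathbf I-\mathbf Q$ is the orthogonal projection onto the span of $\min(k,\operatorname{rank}\mathbf R)$ leading eigenvectors of $\mathbf B$. Hence $\|\mathbf Q\mathbf B\mathbf Q\|_2=\sigma_{k+1}(\mathbf B)$. Also $\mathbf K-\widetilde{\mathbf K}=(\mathbf Q\mathbf Z)^\top(\mathbf Q\mathbf Z)$.

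Let $p,q\ge0$ be the least numbers with $\mathbf A\preceq\mathbf B+p\mathbf I$ and $\mathbf B\preceq\mathbf A+q\mathbf I$. Each of $p$ and $-q$ is either zero or an eigenvalue of $\mathbf A-\mathbf B$. So $p^2+q^2\le D^2$, and $p+q\le\sqrt2D$. By the min-max principle,

$$\begin{aligned}\|\mathbf K-\widetilde{\mathbf K}\|_2=\|\mathbf Q\mathbf A\mathbf Q\|_2&\le\sigma_{k+1}(\mathbf B)+p\\&\le\sigma_{k+1}(\mathbf A)+p+q\le\|\mathbf K-\mathbf K_k\|_2+\sqrt2D.\end{aligned}\tag{6}$$

The last step uses that $\mathbf A$ and $\mathbf K$ have the same eigenvalues.

Let $\tau=m\mathbf K_{\max}/\sqrt n$. The matrix $\mathbf B$ is the average of $n$ independent matrices of the form $m\mathbf z_i\mathbf z_i^\top$, each with mean $\mathbf A$ and Frobenius norm at most $m\mathbf K_{\max}$. Thus $\mathbb ED\le(\mathbb ED^2)^{1/2}\le\tau$. Since

$$\|\mathbf z_i\mathbf z_i^\top-\mathbf z_j\mathbf z_j^\top\|_F^2=\|\mathbf z_i\|^4+\|\mathbf z_j\|^4-2(\mathbf z_i^\top\mathbf z_j)^2\le2\mathbf K_{\max}^2,$$

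changing one sampled index changes $D$ by at most $b=\tau\sqrt{2/n}$. With $s=\sqrt{\log(1/\delta)}$, McDiarmid's inequality gives $D\le\tau(1+s)$ with probability at least $1-\delta$. On this event,

$$\sqrt2D\le\tau\big(\sqrt2+\tfrac12+s^2\big)\le\tau\Big(2+\log\frac1\delta\Big).$$

Substituting into (6) proves the theorem. □

## References

M. Belkin, I. Matveeva, and P. Niyogi. Regularization and semi-supervised learning on large graphs. In *Conference on Learning Theory*, 2004.

C. Cortes, M. Mohri, and A. Talwalkar. On the impact of kernel approximation on learning accuracy. In *Conference on Artificial Intelligence and Statistics*, 2010.

J. W. Daniel. Stability of the solution of definite quadratic programs. *Mathematical Programming*, 5:41–53, 1973.

P. Drineas and M. W. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *Journal of Machine Learning Research*, 6:2153–2175, 2005.

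G. Gentinetta, A. Thomsen, D. Sutter, and S. Woerner. The complexity of quantum support vector machines. arXiv:2203.00031, 2022.

S. Govender and I. Sinayskiy. The cross-kernel margin: A robustness measure for quantum kernel methods. arXiv:2601.23084, 2026.

C.-J. Hsieh, S. Si, and I. S. Dhillon. Fast prediction for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2014.

H. Köhler and A. Christmann. Total stability of SVMs and localized SVMs. arXiv:2101.12678, 2021.

S. Kumar, M. Mohri, and A. Talwalkar. Ensemble Nyström method. In *Advances in Neural Information Processing Systems*, 2009.

J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054, 2020.

J. Lacotte, M. Pilanci, and M. Pavone. High-dimensional optimization in adaptive random subspaces. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.11809.

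C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

D. J. Sutherland and J. Schneider. On the error of random Fourier features. In *Conference on Uncertainty in Artificial Intelligence*, 2015.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, 2000.

L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Recovering the optimal solution by dual random projection. In *Conference on Learning Theory*, 2013.
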